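\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cin}{c^{+}}
\newcommand{\cdel}{c^{-}}
\newcommand{\muf}{\mu_{\mathrm f}}
\newcommand{\mub}{\mu_{\mathrm b}}
\newcommand{\Ag}{A_{\mathrm{gated}}}
\newcommand{\Au}{A_{\mathrm{ungated}}}
\newcommand{\Ad}{A_{\mathrm{drop}}}

\title{Why Does a Degree Gate Help?\\
A Short Proof That Gating Beats Selection and Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dongmo and Fokam Ninyim showed that, when some nodes are isolated on a relation,
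a degree gate that an attacker cannot open gives a higher worst-case AUC than
dropping or reweighting the relation, and that the range of useful gates is
sharp. We give a simpler proof of all parts of this theorem. Integrating out the
nodes' own features expresses every AUC through one fixed increasing function.
An exact identity for the value of the gate and a first-order expansion then
give the result, with no Gaussian mixture calculation and no compactness
argument. Neighborhood averages need only be integrable. The proof also covers
deletions that leave the gate open, which the original statement permits but its
proof omits. We give the correct condition for them and show by example that a
correction is necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph-based fraud detector scores an account partly by its neighbors, and a
fraudster can choose some of those neighbors \citep{dou2020,zugner2018}. Mean
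aggregation is most fragile at a node with no neighbors, where the first injected
edge determines the whole average. A \emph{degree gate} responds by ignoring the
relation at nodes with fewer than $\tau$ neighbors. Theorem~1 of
\citet{dongmo2026}, a paper we call DF below, shows in a contextual stochastic
block model (CSBM) that such a gate outperforms every ungated choice of the
relation's weight, including zero.

The proof in DF, the only one we know, writes the AUC as a mixture of normal
probabilities over four types of node pairs. It transfers a best response from
one detector to the other, differentiates the mixture, appeals to compactness of
normalized weights to separate two suprema, and obtains sharpness from a further
comparison of reachable scores. We ask: \emph{how much of this does the theorem
need?}

\paragraph{Contributions.}
\textbf{(i) A short proof of the gating theorem} (Theorem~\ref{thm:gate}). We
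condition on the neighborhood averages themselves, instead of on the types of the
nodes. The remaining randomness does not depend on the relation's weight, the
gate, or the attack, so one distribution function describes it. A single identity
then gives the strict gain at each weight, the equality once the gate can be
opened, and a lower bound on the gain that increases with the weight. This bound
replaces compactness. The derivative at weight zero is a constant times a
difference of two means.
\textbf{(ii) The exact scope of the statement.} The same proof accounts for
deletions (Corollary~\ref{cor:del}). Two examples show that the printed theorem
depends on conventions that appear only in its proof
(Proposition~\ref{prop:limits}).

\paragraph{What the proofs support.}
The proof in DF gives every injected neighbor the same fixed feature and
minimizes over injection counts only. In that setting we prove every assertion of
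their theorem under its stated hypotheses. When deletions are allowed as well, we
prove parts (a) and (c) unchanged. Part (b) as printed can then be false, and we
prove it with the correct slope. No result of DF is used.
Table~\ref{tab:compare} compares the two arguments.

\section{Problem Setup}
\label{sec:setup}

We use the one-relation population model of DF. Fix $m>0$, $\delta\ge0$,
$0\le q<p\le1$, $\pi_0\in(0,1)$, and an integer $d\ge1$, and put
\[
\muf=(2p-1)m,\qquad \mub=(2q-1)m,\qquad a=m+\delta,
\]
so that $\muf>\mub\ge-a$. The own feature $x_v$ of a node has law
$\mathcal N(m,1)$ if $v$ is fraudulent and $\mathcal N(-m,1)$ if it is benign.
Given the class, $x_v$ is independent of the neighborhood of $v$. In either class
a node is \emph{isolated} with probability $\pi_0$, and otherwise is
\emph{connected}, with degree $d$. Its aggregate $\bar x_v$ is the average feature
of its neighbors, or $0$ if it has none.

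A fraudulent node may inject $j$ neighbors, each with feature $-a$, and a
connected one may also delete $k$ fraudulent neighbors. With unit costs
$\cin,\cdel>0$, budget $B$, and deletion cap $0\le K\le pd$, the affordable edits
form the finite set
\[
\Theta=\{(j,k)\in\mathbb Z_{\ge0}^2:\ \cin j+\cdel k\le B,\ k\le K\}.
\]
Let $b=\lfloor B/\cin\rfloor$. The attacker \emph{only injects} if $k=0$
throughout $\Theta$, for instance if $K=0$ or $B<\cdel$. An \emph{attack} chooses
an edit $(j,k)\in\Theta$ for the connected fraudulent nodes and, separately, an
edit $(j',0)\in\Theta$ for the isolated ones. Benign nodes are unaffected.

The aggregate of a connected benign node has mean $\mub$. That of a connected
fraudulent node, after an edit that leaves it a neighbor, has mean
\begin{equation}
\label{eq:mean}
\mu(j,k)=\frac{d\muf-km-ja}{d-k+j}.
\end{equation}
DF take these aggregates to be Gaussian. We allow any integrable laws with these
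means.

\begin{definition}[Worst-case AUC]
Fix $w_0\ne0$. For a weight $w\ge0$ and an integer gate $\tau\ge1$, the score of
$v$ is
\[
s_v=w_0x_v+w\,\bar x_v\one[\deg(v)\ge\tau],
\]
with the degree and the aggregate taken after the attack. Let $\Ag(w)$ be the
minimum over attacks of $\Pr(s_v>s_u)$, where $v$ is fraudulent, $u$ is benign,
and the two are drawn independently. Define $\Au(w)$ in the same way with
$\tau=0$. Their common value at $w=0$ is $\Ad$.
\end{definition}

\section{Theory}
\label{sec:theory}

\paragraph{Levels of guarantee.}
All results are exact in the model of Section~\ref{sec:setup}. Only the
counterexamples use Gaussian aggregates. Proofs are in Appendix~\ref{apd:proofs}.

\subsection{The value of a gate}

Write
\[
\mu'_d=\frac{d\muf-ba}{d+b},\qquad
\bar b_d=\frac{d(\muf-\mub)}{\mub+a},
\]
with $\bar b_d=\infty$ if its denominator vanishes.

\begin{theorem}[Gating dominance; after DF, Theorem 1]
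\label{thm:gate}
Let $b\ge1$. Except in the last sentence of (c), assume
$B<\cdel(d-\tau+1)$, so that $\tau\le d$ and no gate can be closed, and let
$\mu_*=\min_{(j,k)\in\Theta}\mu(j,k)$.
\begin{enumerate}
\item[(a)] If $b<\tau$, then $\Ag(w)>\Au(w)$ for every $w>0$.
\item[(b)] If $b<\tau$, the right derivative of $\Ag$ at $0$ is
$\gamma(1-\pi_0)(\mu_*-\mub)$, where $\gamma=e^{-m^2}/(2\sqrt\pi\,|w_0|)$. If
moreover $\mu_*>\mub$, then $\Ag(w)>\Ad$ for all small $w>0$, and
\begin{equation}
\label{eq:dom}
\sup_{w\ge0}\Ag(w)>\max\Big\{\sup_{w\ge0}\Au(w),\ \Ad\Big\}.
\end{equation}
If the attacker only injects, then $\mu_*=\mu'_d$, and $\mu_*>\mub$ is equivalent
to $b<\bar b_d$.
\item[(c)] If $b\ge\tau$, then $\Ag(w)=\Au(w)$ for every $w\ge0$. If $\tau>d$,
then $\Ag(w)\le\Ad$ for every $w\ge0$, whatever the budget.
\end{enumerate}
\end{theorem}

The gate does one thing: it stops isolated fraudulent nodes from lowering their
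scores by $wa$. With probability $\pi_0^2$, both nodes of a random pair are
isolated, and on these pairs the benefit grows with $w$. An ungated detector can
therefore come close to its gated version only when $w$ is small. There, both are
close to $\Ad$, which the best gated weights exceed.

\subsection{Deletions and noisy injections}

Let $\bar k_d=d(p-q)/(1-q)$. As in Theorem~2 of DF, $\bar b_d$ and $\bar k_d$ are
the numbers of injections and of deletions that erase the difference between the
two class means.

\begin{corollary}[Dominance with deletions]
\label{cor:del}
Let $1\le b<\tau$ and $B<\cdel(d-\tau+1)$. The derivative in
Theorem~\ref{thm:gate}(b) is positive if and only if $j/\bar b_d+k/\bar k_d<1$
for every $(j,k)\in\Theta$. In particular, \eqref{eq:dom} holds if
$B<\min\{\cin\bar b_d,\cdel\bar k_d\}$.
\end{corollary}

The printed hypothesis $b<\bar b_d$ is this condition restricted to $k=0$. It is
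not enough when deletions are affordable. Nor can the fixed injected feature $-a$
be replaced by a noisy feature of mean $-a$, as the general description of the
CSBM in DF might suggest.

\begin{proposition}[Limits of the statement]
\label{prop:limits}
Let the aggregates be Gaussian. Each of the following occurs for some parameters
with $1\le b<\bar b_d$ and $B<\cdel(d-\tau+1)$.
(a) Deletions are affordable, $b<\tau\le d$, and $\Ag(w)\le\Ad$ for every $w\ge0$.
(b) Injected features are independent $\mathcal N(-a,1)$ variables instead of
constants, $b\ge\tau$, and $\Ag(1)>\Au(1)$.
\end{proposition}

\section{Related Work}
\label{sec:related}

\textbf{Degree gating.} The model and the theorem are due to \citet{dongmo2026}.
We keep two of their ideas: the detectors differ only at isolated fraudulent
nodes, and the gain over dropping the relation is visible to first order at
$w=0$. The linear inequality in Corollary~\ref{cor:del} describes the complement
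of the neutralization half-space in the proof of their Theorem~2. What we add is
the organization of the whole proof around \eqref{eq:smooth} and \eqref{eq:gap},
the increasing bound \eqref{eq:lower}, and the treatment of deletions.
\textbf{AUC and rank tests.} Our tools are classical. The AUC is the probability
of ranking a pair correctly \citep{hanley1982}, and evaluating it through a
distribution function is the idea behind placement values \citep{pepe2004}.
Expanding that probability under a small shift is the standard step in computing
the efficiency of the Wilcoxon test \citep{hodges1956}; here the shift is random.
Passing an expansion through a finite minimum is the elementary case of the
theorem of \citet{danskin1966}.
\textbf{CSBM analyses and structural attacks.} The CSBM comes from
\citet{deshpande2018}, and \citet{baranwal2021} use it to study graph
convolution. \citet{zugner2018} observed experimentally that nodes of small degree
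are easier to attack.

\section{Conclusion and Limitations}
\label{sec:conclusion}

The gating theorem follows from an identity for the value of the gate and a
first-order expansion. Neither involves the variance or the shape of a
neighborhood average, and no optimal weight has to exist.

\textbf{Limitations.} The result concerns a population model with fixed benign
scores, edit counts chosen without seeing the features, and own features
independent of neighborhoods within each class. It does not locate the best
weight. We do not address the other results or the experiments of DF.

\section*{Impact Statement}
This paper is theoretical and uses no data. Its practical message is that a gate
which can be neither opened nor closed may still be useless if deletions are
cheap.

\newpage
\appendix

\section{Proofs}
\label{apd:proofs}

\paragraph{Proof of Theorem~\ref{thm:gate}.}
Let $F$ be the distribution function of
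$w_0(x_u-x_v)\sim\mathcal N(-2mw_0,2w_0^2)$. It is strictly increasing and
Lipschitz, and $F'(0)=\gamma$. Let $Y$ and $Z$ be the terms multiplying $w$ in
$s_v$ and $s_u$. They are independent of $(x_u,x_v)$, so for every gate and attack
\begin{equation}
\label{eq:smooth}
\Pr(s_v>s_u)=\E\,F\big(w(Y-Z)\big),\qquad \Ad=F(0).
\end{equation}

\emph{Parts (a) and (c).} If $\tau>d$, making no edit gives $Y=Z=0$, so
$\Ag(w)\le F(0)$. Otherwise connected nodes always pass the gate and isolated
benign nodes have $Z=0$, so the gate matters only when $v$ is isolated. The edit
for that case is chosen separately, and by \eqref{eq:smooth} the attacker does
best with the least reachable $Y$. This is $-a$ if there is no gate or
$b\ge\tau$, and $0$ if $b<\tau$. Subtracting the two worst cases gives
\begin{equation}
\label{eq:gap}
\Ag(w)-\Au(w)=\one[b<\tau]\;\pi_0\,\E\big[F(-wZ)-F(-wZ-wa)\big].
\end{equation}
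This proves (c). From now on let $b<\tau$. The integrand is nonnegative and
$\Pr(Z=0)\ge\pi_0$, so
\begin{equation}
\label{eq:lower}
\Ag(w)-\Au(w)\ \ge\ g(w):=\pi_0^2\big[F(0)-F(-wa)\big].
\end{equation}
Since $g$ increases strictly from $g(0)=0$, this proves (a).

\emph{Part (b).} As $F$ is Lipschitz, dominated convergence shows that the
expectation in \eqref{eq:smooth} is $F(0)+\gamma w\,\E(Y-Z)+o(w)$ as
$w\downarrow0$. Isolated nodes contribute $0$, so
$\E(Y-Z)=(1-\pi_0)(\mu(j,k)-\mub)$. Minimizing over the finitely many attacks,
\begin{equation}
\label{eq:slope}
\Ag(w)=\Ad+\gamma(1-\pi_0)(\mu_*-\mub)\,w+o(w).
\end{equation}
If $\mu_*>\mub$, then $\Ag(w)>\Ad$ for small $w>0$, and we can fix $L$ with
$\Ad<L<S:=\sup_w\Ag(w)$. By \eqref{eq:slope}, $\Ag\le L$ on some interval
$[0,\varepsilon]$ with $\varepsilon>0$. By \eqref{eq:lower}, $\Au\le L$ on this
interval and $\Au\le S-g(\varepsilon)$ beyond it. Both bounds are below $S$, which
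proves \eqref{eq:dom}.

Finally, $\mu(j,0)$ decreases in $j$ because $\muf>-a$. If the attacker only
injects, we therefore have $\mu_*=\mu(b,0)=\mu'_d$, and
$(d+b)(\mu'_d-\mub)=d(\muf-\mub)-b(\mub+a)$ is positive exactly when
$b<\bar b_d$. \hfill$\square$

\medskip
Parts (a) and (c) also hold for $w_0=0$, with ties counted as one half. Then $F$
is the unit step with $F(0)=\frac12$, and these parts need only that $F$ is
nondecreasing and that $F(-t)<F(0)$ for $t>0$.

\paragraph{Proof of Corollary~\ref{cor:del}.}
Since $\bar k_d=d(\muf-\mub)/(m-\mub)$, equation \eqref{eq:mean} gives
\begin{align*}
(d-k+j)\big(\mu(j,k)-\mub\big)
&=d(\muf-\mub)-j(\mub+a)-k(m-\mub)\\
&=d(\muf-\mub)\big(1-j/\bar b_d-k/\bar k_d\big).
\end{align*}
On $\Theta$ we have $d-k+j\ge\tau>0$, and the equivalence follows. For the last
claim, $j/\bar b_d+k/\bar k_d\le B/\min\{\cin\bar b_d,\cdel\bar k_d\}$ on
$\Theta$. \hfill$\square$

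\paragraph{Proof of Proposition~\ref{prop:limits}.}
In both examples take $w_0=1$, $d=4$, $\tau=2$, $B=2$, $q=\frac12$, $\delta=0$,
and $K=pd$. Then $\mub=0$ and $a=m$.

(a) Take $p=\frac34$, $\cin=2$, and $\cdel=1$. Then $b=1<2=\bar b_d$ and
$B<3=\cdel(d-\tau+1)$. Let connected fraudulent nodes delete two neighbors and
isolated ones do nothing. By \eqref{eq:mean}, $\mu(0,2)=0$. Given which of $u$ and
$v$ are isolated, $s_v-s_u$ is therefore Gaussian with mean $2m$ and variance at
least $2$. With $\Phi$ the standard normal distribution function, this gives
$\Ag(w)\le\Phi(\sqrt2\,m)=\Ad$ for every $w\ge0$.

(b) Take $p=1$, $\cin=1$, $\cdel=3$, and $w=1$. Then $b=\tau=2<4=\bar b_d$, and no
deletion is affordable. Given whether $u$ is isolated, $Z$ is centered Gaussian
with some variance $\sigma^2\ge0$. Without the gate, an isolated fraudulent node
with $j$ injections outranks $u$ with probability
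\[
\Phi\Big(\frac{2m}{\sqrt{2+\sigma^2}}\Big)\quad(j=0),\qquad
\Phi\Big(\frac{m}{\sqrt{2+\sigma^2+1/j}}\Big)\quad(j=1,2).
\]
For every $\sigma$ the unique minimizer is $j=1$. The gate replaces the value at
$j=1$ by the value at $j=0$ and changes nothing else. Hence $\Ag(1)>\Au(1)$.
\hfill$\square$

\section{Relation to the Original Proof}
\label{apd:compare}

Table~\ref{tab:compare} lists the steps of the proof in DF and what replaces each.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the gating theorem.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{3.3cm}p{6.2cm}p{5.2cm}}
\toprule
Step & DF & Here\\
\midrule
Form of the AUC & Gaussian mixture whose means and variances depend on $w$
 & one fixed function $F$, in \eqref{eq:smooth}\\
\addlinespace
Gain at each weight & transfer of a best response & identity \eqref{eq:gap}\\
\addlinespace
Equality for $b\ge\tau$ & separate comparison of reachable scores
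 & the same identity\\
\addlinespace
Slope at $w=0$ & derivatives of standardized differences, summed over four pair
 types & $F'(0)\,\E(Y-Z)$\\
\addlinespace
Strict gap between the suprema & attainment of the ungated supremum on a compact
 set of normalized weights & the increasing bound \eqref{eq:lower}\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
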